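\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\bxi}{\bm{\xi}}
\begin{document}
\begin{frontmatter}
\title{Stability of Correction Sampling for Polynomial Chaos Bases Chosen from the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Basis adaptive polynomial chaos methods select a basis from the same samples that later determine its coefficients. Hampton and Doostan bounded the Gram matrices of their correction sampling by assuming a coupling with independent samples, whose existence they left open. We remove this assumption. Consider Legendre or Hermite bases $\cB$ of anisotropic total order in $d$ dimensions, selected from the data by any rule. We show that $N\gtrsim\mu\log^3(2N|\cB|)\log(2d)$ samples give stability on all subsets of $\cB$ with coherence at most $\mu$. For a prescribed sampling density and any orthonormal dictionary of $M$ functions, $N\gtrsim\mu\log(2s)\log(2M)$ samples suffice simultaneously for all $s$-element subsets with coherence at most $\mu$. No separate bound on the individual functions is needed. For unstructured bases selected from the data, one more coherence factor is sufficient and, up to logarithms, necessary. In that generality the assumed coupling does not exist with uniform constants.
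\end{abstract}
\begin{keyword}
Polynomial Chaos \sep Basis Adaptation \sep Importance Sampling \sep Restricted Isometry \sep Poisson Coupling
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In Uncertainty Quantification, one evaluation of a Quantity of Interest (QoI) may require a full simulation. It is therefore desirable to keep every evaluation while a surrogate is refined, and to let these evaluations decide how the refinement proceeds. The surrogate space then depends on the samples, which is excluded by the usual stability analysis of regression.

Let the input $\bm{\Xi}$ have law $f$ on $\Omega$, and let the QoI be $u\in L^2(f)$. All densities below are relative to $f$. We approximate $u$ in the span of a basis $\cB$ taken from a dictionary $\cD=\{\psi_1,\dots,\psi_M\}$ of real orthonormal functions, which we identify with their indices. In a Polynomial Chaos (PC) expansion the $d$ coordinates of $\bm{\Xi}$ are independent, and the functions are products $\psi_{\bm{k}}(\bxi)=\prod_i\psi_{k_i}(\xi_i)$ of univariate orthonormal polynomials. For $\bm{p}\in\mathbb{N}_0^d$, the \emph{anisotropic order basis} is
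\begin{align}
\label{eq:aniso}
\cB_{\bm{p}}:=\Big\{\psi_{\bm{k}}\ :\ k_i=0\text{ if }p_i=0,\quad \sum_{i:\,p_i>0}k_i/p_i\le1\Big\}.
\end{align}

Given samples $\bxi^{(1)},\dots,\bxi^{(N)}$ and a sampling density $g$, the \emph{design matrix} is
\begin{align}
\label{eq:design}
\bm{D}(i,j):=\psi_j(\bxi^{(i)})\big/\sqrt{Ng(\bxi^{(i)})},
\end{align}
and $\bm{D}_{\cS}$ consists of its columns in a nonempty set $\cS$. With the convention $0/0=0$, the \emph{coherence} of $\cS$ is
\begin{align}
\label{eq:coherence}
\mu(\cS):=\sup_{\bxi\in\Omega}\frac{K_{\cS}(\bxi)}{g(\bxi)},\qquad K_{\cS}:=\sum_{j\in\cS}\psi_j^2.
\end{align}
For a basis $\cB$ we write $\mu_2(s):=\max\{\mu(\cS):\cS\subset\cB,\ |\cS|\le s\}$ and $\mu_\infty:=\mu_2(1)$. The \emph{coherence-optimal density} is $g_{\cB}:=K_{\cB}/|\cB|$, and for it $\mu(\cB)=|\cB|$. Guarantees for both least squares and $\ell_1$-minimization follow from the spectral norm bound
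\begin{align}
\label{eq:stable}
\|\bm{D}_{\cS}^T\bm{D}_{\cS}-\bm{I}\|\le t.
\end{align}

The BASE-PC method of Hampton and Doostan~\cite{HD} adapts $\bm{p}$ to the data. It keeps all old samples and draws correction samples, so that the aggregate density is coherence-optimal for the current basis. Their main result~\cite[Theorem 2]{HD} gives (\ref{eq:stable}) at sample sizes of order $\mu(\cB)\log|\cB|$ in the non-sparse case, $\mu_2(s)\log^3(s)\log|\cB|$ in the uniform sparse case, and $\mu_2(s)\log|\cB|$ in the non-uniform sparse case. Each bound assumes that the Gram matrix can be coupled closely to that of an independent sample, and its constants depend on this coupling. Whether such couplings exist is posed there as an open problem.

\subsection{Contributions of This Work}
\label{subsec:contrib}

Theorem~\ref{thm:main} proves (\ref{eq:stable}) for the sampler and weights of~\cite{HD}, with no coupling hypothesis. It holds simultaneously for all sets $\cS$ that meet the relevant condition below. Here the distortion and the failure probability are fixed.
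\begin{center}
\begin{tabular}{ll}
Setting & Sufficient order of $N/\mu(\cS)$\\ \hline
(a) prescribed density, all $\cS\subset\cD$ & $\log(2|\cS|)\log(2M)$\\
(b) data-dependent $\cB_{\bm{p}}$, Legendre or Hermite & $\log^3(2N|\cB|)\log(2d)$\\
(c) data-dependent $\cB\subset\cD$, no structure & $\mu_\infty\log^3(2N|\cB|)\log(2M)$
\end{tabular}
\end{center}
Part (b) is the setting of BASE-PC. We also show that the factor $\log d$ in (b) and the factor $\mu_\infty$ in (c) cannot be removed.

For a single prescribed space, order $|\cB|\log|\cB|$ independent samples suffice~\cite{CM}, and other samplers attain order $|\cB|$~\cite{DC}. The closest results on sample reuse are due to Arras, Bachmayr and Cohen~\cite{ABC} and to Migliorati~\cite{Mig}. They retain the order $|\cB|\log|\cB|$ along nested spaces, but their proofs treat the sequence of spaces as given in advance. A union bound over all the bases that a rule might select is too expensive: the bases (\ref{eq:aniso}) with $n$ elements and $\bm{p}\in\{0,1\}^d$ already number $\binom{d}{n-1}$, which for large $d$ leads to at least order $n^2$ samples. Part (b) is nearly linear, permits any selection rule, and covers sparse recovery with $N<|\cB|$.

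To our knowledge, part (a) is new even for independent samples. For bounded orthonormal systems, the restricted isometry bounds of~\cite{HR,BDJR} have order $s\log^2(s)\log M$. Burstein, Iosevich and Krause~\cite{BIK} recently reached $s\log(2s)\log(2eM/s)$ for orthogonal matrices with entries of constant modulus. This matches the lower bound of~\cite{BLLMR}, which also shows that the product of logarithms in (a) is needed when $s\approx\sqrt M$. These upper bounds, and the weighted versions in~\cite{RW,CDTW,DRT}, use a bound on each function separately. They therefore involve $\sum_{j\in\cS}\mu(\{j\})$ or $|\cS|\mu_\infty$, either of which can exceed $\mu(\cS)$ by a factor $|\cS|$. The general bound of~\cite{ACD} uses a joint coherence like $\mu(\cS)$, but multiplies it by an entropy term that is at least of order $s\log(eM/s)$ for sparse vectors. Part (a) has both the coherence $\mu(\cS)$ and two logarithms. It does not improve on~\cite{BIK} for the matrices treated there.

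The proofs borrow several ideas. Our coupling uses the strips of the soft local time construction of Popov and Teixeira~\cite{PT}. Carrying one relative entropy through all amplitude levels is the method of~\cite{BIK}. We combine it with the product update of~\cite{CMS}, with truncation and change of measure in the style of~\cite{CG}, and with the symmetrization argument of~\cite{RV}. The additional ingredients are a descent that needs only the norm of a row on the unknown support (Lemma~\ref{lem:signs}), a proof that $g_{\cB_{\bm{p}}}$ essentially depends on few coordinates (Lemma~\ref{lem:aniso}), and a conditional expectation identity for the correction sample (Lemma~\ref{lem:coupling}).

Section~\ref{sec:sampling} specifies the sampling model, Section~\ref{sec:examples} gives the two lower bounds, and Section~\ref{sec:theory} proves the main theorem and its consequences for recovery.

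\section{Sampling Details}
\label{sec:sampling}

\subsection{Basis Update}
At iteration $k$, a rule selects a basis $\cB_k$ and a total sample size $N_k$. It may use the earlier sample points, the values of $u$, and independent randomization. We make no other assumption on it, and the bases need not be nested. In particular the cross-validated rule of~\cite{HD} is allowed.

\subsection{Correction Sampling}
Starting from $N_0=0$, iteration $k$ adds $N_k-N_{k-1}$ conditionally independent samples with density
\begin{align}
\label{eq:correction}
\frac{N_kg_{\cB_k}-N_{k-1}g_{\cB_{k-1}}}{N_k-N_{k-1}}.
\end{align}
The rule must make this function nonnegative. This is automatic when the bases are nested and $N_k/|\cB_k|$ is nondecreasing. As in the analysis of~\cite{HD}, draws are exact and the number of correction samples is not capped.

We use only the following description. There is a filtration $(\cF_i)$ such that $\bxi^{(i)}$ is $\cF_i$-measurable and has conditional density $q_i$ given $\cF_{i-1}$. For a fixed $N$, the density in (\ref{eq:design}) and (\ref{eq:coherence}) is the \emph{aggregate density}
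\begin{align}
\label{eq:aggregate}
g:=\frac1N\sum_{i=1}^Nq_i,
\end{align}
which is random in general. By (\ref{eq:correction}), $g=g_{\cB_k}$ at every point of $\Omega$ when $N=N_k$. The same weights are used in adaptive multiple importance sampling~\cite{AMIS}. A procedure that stops before $N$ draws is continued with $q_i=1$.

\section{Examples}
\label{sec:examples}

The following two analytic examples show what a data-dependent selection can cost. Each uses just two iterations.

\subsection{Case I: An unstructured basis}

\begin{prop}
\label{prop:lower}
Let $m\ge3$ be an integer and let $Q\ge1$ be a power of two. There are a PC dictionary with $\log M=O(\log(Qm))$ and a correction sampling with $\cB_1\subset\cB_2$ such that
\[
|\cB_2|=Q(m+1),\qquad N_2=m|\cB_2|,\qquad \mu_\infty\le m+1,
\]
and such that $\lambda_{\min}(\bm{D}_{\cB_2}^T\bm{D}_{\cB_2})\le1/m$ with probability at least $1-1/m$. For $Q=1$ the dictionary consists of Legendre polynomials.
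\end{prop}
\begin{proof}
Let $\ell=\lceil30\log m\rceil$. Take $40\ell$ uniform inputs on $[-1,1]$ and $\log_2Q$ random signs, and let $\cD$ consist of all normalized multilinear monomials. Let $\cB_1$ be the $Q$ monomials in the signs, so that $g_{\cB_1}=1$, and let $N_1=mQ$.

Some sign pattern occurs in at most $m$ of these samples. Choose one by looking at the signs only, and let $v$ be $\sqrt Q$ times its indicator. This is a unit vector in the span of $\cB_1$. By the Chernoff bound, except with probability $me^{-\ell}$, each sample with this pattern has a set $T$ of $\ell$ uniform coordinates of modulus at least $0.9$. At that sample, $\psi_T:=\prod_{i\in T}\sqrt3\,\xi_i$ satisfies $\psi_T^2\ge2^\ell$. Complete these sets to $m$ distinct $\ell$-element sets $T_1,\dots,T_m$, and put
\[
\cB_2=\{\psi\,\psi_T:\ \psi\in\cB_1,\ T\in\{\emptyset,T_1,\dots,T_m\}\},\qquad U=\sum_{j=1}^m\psi_{T_j}^2.
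\]
Then $g_{\cB_2}=(1+U)/(m+1)$, so $\mu_\infty\le m+1$ and $N_2g_{\cB_2}=mQ(1+U)$. The correction consists of $m^2Q$ draws from $U/m$.

Consider the quadratic form $\sum_iv(\bxi^{(i)})^2/(N_2g_{\cB_2}(\bxi^{(i)}))$. The first $N_1$ samples contribute at most $2^{-\ell}\le1/(2m)$. The contribution of the correction samples has conditional mean
\[
\int\frac{U}{1+U}\,df\le\sum_{j=1}^m\int|\psi_{T_j}|\,df=m(\sqrt3/2)^\ell\le m^{-3}.
\]
It therefore exceeds $1/(2m)$ with probability at most $2/m^2$. Finally, $2/m^2+me^{-\ell}\le1/m$.
\end{proof}

Since $N_2\ge\frac34\mu_\infty\mu(\cB_2)$, the factor $\mu_\infty$ in (c) cannot be replaced by a smaller power of it. For $Q=1$, a basis of $n$ functions is unstable with $n(n-1)$ correction samples, while order $n\log n$ fresh samples from $g_{\cB_2}$ would be stable. Hence, for general bases, the non-sparse coupling of~\cite{HD} to a coherence-optimal sample does not exist with constants independent of the basis.

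\subsection{Case II: Selection of one input}

Let all $d$ inputs be uniform on $[-1,1]$, let $\cB_1=\{1\}$, and let $N_1=m=\lfloor\log d/\log11\rfloor$. With probability tending to one as $d\to\infty$, some coordinate $i$ has modulus at least $0.9$ in all $m$ samples. Select the anisotropic order basis $\cB_2=\{1,\sqrt3\,\xi_i\}$ and take $N_2=2m$. The correction density is $3\xi_i^2$. By the law of large numbers, the diagonal Gram entry of the constant function is, with probability tending to one, at most
\[
\frac1{1+3(0.9)^2}+\int_0^1\frac{3x^2}{1+3x^2}\,dx+0.01<0.7.
\]
Thus order $\log d$ samples can be necessary for (\ref{eq:stable}) with $t=1/4$, even when $|\cB|=2$.

\section{Theoretical Exposition}
\label{sec:theory}

Section~\ref{subsec:prelim} first bounds the Gram matrices of a Poisson process, uniformly over supports and over candidate densities. It then transfers these bounds to correction sampling. Sections~\ref{subsec:sparse} and~\ref{subsec:nonsparse} deduce recovery guarantees.

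\subsection{Preliminaries}
\label{subsec:prelim}

The letters $C$ and $c$ denote positive universal constants that may change between occurrences. We write $\|Y\|_{L^r}=(\E|Y|^r)^{1/r}$. Let $\nu$ be the product of $f$ and Lebesgue measure on $\Omega\times(0,\infty)$, and let $\Pi$ be a Poisson process with intensity $\nu$. We write $\Pi(F)$ and $\nu(F)$ for integrals of $F$.

Let $\sigma_i$ be independent uniform signs and let $\mathcal{Z}$ be a bounded set of vectors. We use two facts from~\cite[Theorems 4.12 and 4.7]{LT}. If $\phi$ is $A$-Lipschitz and $\phi(0)=0$, then
\begin{align}
\label{eq:contraction}
\E\sup_{z\in\mathcal{Z}}\Big|\sum_i\sigma_i\phi(z_i)\Big|\le2A\,\E\sup_{z\in\mathcal{Z}}\Big|\sum_i\sigma_iz_i\Big|.
\end{align}
Also, $Y=\sup_{z\in\mathcal{Z}}|\sum_i\sigma_iz_i|$ satisfies
\begin{align}
\label{eq:concentration}
\Prob(Y>\E Y+y)\le C\exp\Big(-cy^2\big/\sup_{z\in\mathcal{Z}}\|z\|_2^2\Big),\qquad y>0.
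\end{align}

\subsubsection{Matrix Bounds}

Let $\fS$ be a nonempty family of subsets of $\{1,\dots,M\}$, each of size at most $s\le M$. A \emph{target} is a pair $(\cS,x)$ with $\cS\in\fS$, $x\in\mathbb{R}^M$ supported in $\cS$, and $\|x\|_2\le1$. For $0<\epsilon\le1/2$, put
\[
\Lambda_s:=\log(2M)\log(2s/\epsilon).
\]

\begin{lem}
\label{lem:signs}
Let $(a_i)$ be a finite list of rows in $\mathbb{R}^M$, and let $I_{\cS}=\{i:\sum_{j\in\cS}a_{ij}^2\le1\}$. Let $R>0$. Suppose that for every target, $\sum_i\min(\langle a_i,x\rangle^2,1)\le R$ and at most $\epsilon^3R$ rows lie outside $I_{\cS}$. Then for $r\ge1$,
\[
\Big\|\sup_{(\cS,x)}\Big|\sum_i\sigma_i\min(\langle a_i,x\rangle^2,1)\Big|\Big\|_{L^r}\le C\Big(\epsilon R+\sqrt{R(\Lambda_s+r)}\Big).
\]
\end{lem}
\begin{proof}
Put $T=\epsilon^3R$. The rows outside $I_{\cS}$ contribute at most $T$, so it suffices to bound $\sum_{i\in I_{\cS}}\sigma_iz_i^2$, where $z_i=\langle a_i,x\rangle/4$. Keeping the sets $I_{\cS}$ unchanged, replace by zero every entry of modulus above one and every column that belongs to no member of $\fS$. This does not affect $z_i$ for $i\in I_{\cS}$. The hypothesis, applied to $x$ and to coordinate vectors, gives
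\begin{align}
\label{eq:energy}
\sum_{i\in I_{\cS}}z_i^2\le R,\qquad\sum_ia_{ij}^2\le R\quad\text{for all }j.
\end{align}
Let $\eta_l=2^{-l}$, and let $l_*\ge0$ be least with $\eta_{l_*}\le s^{-1/2}$. For $|z|\le1$,
\[
z^2=\min(z^2,\eta_{l_*}^2)+\sum_{l=1}^{l_*}\phi_l(z),\qquad\phi_l(z):=\min(z^2,4\eta_l^2)-\min(z^2,\eta_l^2).
\]
The function $\phi_l$ is $4\eta_l$-Lipschitz, takes values in $[0,3\eta_l^2]$, and vanishes on $[-\eta_l,\eta_l]$.

\emph{Step 1: small amplitudes.} For fixed $\cS$, let $Y_{\cS}=\sup_x|\sum_{i\in I_{\cS}}\sigma_i\min(z_i^2,\eta_{l_*}^2)|$. By (\ref{eq:contraction}) and (\ref{eq:energy}), $\E Y_{\cS}\le C\eta_{l_*}\sqrt{sR}\le C\sqrt R$. By (\ref{eq:concentration}), $\Prob(Y_{\cS}>\E Y_{\cS}+y)\le Ce^{-csy^2/R}$. There are at most $(2M)^s$ sets $\cS$, so
\[
\big\|\max_{\cS}Y_{\cS}\big\|_{L^r}\le C\sqrt{R(\log(2M)+r)}.
\]

\emph{Step 2: a target as a probability vector.} An \emph{atom} is a pair $e=(j,\lambda)$, where $\lambda=0$ or $|\lambda|$ is a power of two in $[1,\sqrt s]$. There are at most $(2M)^2$ atoms. Put $b_e(i)=\lambda a_{ij}$, so that $\sum_ib_e(i)^2\le sR$.

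Fix a target. For $x_j\ne0$, let $\lambda_j$ have the sign of $x_j$, with modulus the largest power of two not exceeding $\min(1/|x_j|,\sqrt s)$. Give the atom $(j,\lambda_j)$ the mass $x_j/(4\lambda_j)$. These masses sum to at most $(\|x\|_2^2+\|x\|_1/\sqrt s)/2\le1$. Placing the remainder on an atom with $\lambda=0$ gives a probability vector $\pi$ with
\begin{align}
\label{eq:moments}
\sum_e\pi_eb_e(i)=z_i,\qquad\sum_e\pi_eb_e(i)^2\le\frac14\qquad(i\in I_{\cS}).
\end{align}

\emph{Step 3: descent.} We describe a randomized run that depends on the target and is independent of the signs. Its state is a strictly positive probability vector $w$ on the atoms, initially uniform. The levels $l=1,\dots,l_*$ are processed in order, without resetting $w$. Let $\chi$ be the nearest-point projection of $\mathbb{R}$ onto $[-1/2,1/2]$. At level $l$, put $\kappa=\eta_l/4$, $\gamma=\kappa^2/4$, and
\[
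P(i)=\kappa^{-1}\sum_ew_e\,\chi(\kappa b_e(i)),\qquad A_i=\{e:|b_e(i)|>\kappa/4\}.
\]
A \emph{mistake} is a row $i\in I_{\cS}$ with $|z_i-P(i)|>\kappa$. If there are at most $T$ mistakes, the level stops. Otherwise, choose a mistake $i$ uniformly at random, let $\varsigma$ be the sign of $z_i-P(i)$, and make the \emph{move} $(i,\varsigma)$, which replaces $w$ by
\[
w'_e=\begin{cases}
w_e\,\dfrac{1+\varsigma\chi(\kappa b_e(i))}{1+\varsigma\kappa P(i)}&\text{if }w(A_i)\ge\exp(-4)\gamma,\\[2ex]
(1-\gamma)w_e+\gamma\,w_e\mathbf{1}_{A_i}(e)/w(A_i)&\text{otherwise.}
\end{cases}
\]
Let $\Delta=\sum_e\pi_e\log(w'_e/w_e)$ be the resulting decrease of the relative entropy of $\pi$ with respect to $w$. We claim that $w(A_i)>0$ and
\begin{align}
\label{eq:gain}
\Delta\ge c\kappa^2\big(1+\log_+(\gamma/w(A_i))\big).
\end{align}
In the first case, use the inequality $\log(1+\chi(y))\ge y-2y^2$, valid for all real $y$. With (\ref{eq:moments}) it gives $\Delta\ge\varsigma\kappa(z_i-P(i))-\kappa^2/2\ge\kappa^2/2$, and the logarithm in (\ref{eq:gain}) is at most $4$.

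In the second case, $|P(i)|\le\kappa/4+w(A_i)/(2\kappa)\le\kappa/2$, so $|z_i|>\kappa/2$. By (\ref{eq:moments}) and Cauchy--Schwarz, $|z_i|\le\kappa/4+\sqrt{\pi(A_i)}/2$. Hence $\pi(A_i)\ge\gamma$, and in particular $w(A_i)>0$. Since $\log(\gamma/w(A_i))\ge4$,
\[
\Delta\ge\gamma\log(\gamma/w(A_i))-2\gamma\ge\tfrac12\gamma\log(\gamma/w(A_i)).
\]
This proves (\ref{eq:gain}). The relative entropy is nonnegative and initially at most $2\log(2M)$. The run therefore terminates, and the sum of $\Delta$ over all moves is at most $2\log(2M)$.

When level $l$ stops, let $\hat E_l$ be the set of all rows with $|P(i)|>\eta_l/2$, and let $E_l=\hat E_l\cap I_{\cS}$. Apart from at most $T$ mistakes, every $i\in I_{\cS}$ with $\phi_l(z_i)\ne0$ lies in $E_l$, and every $i\in E_l$ has $|z_i|>\eta_l/4$. Also $|\hat E_l\setminus E_l|\le T$. Summing a geometric series for each row and using (\ref{eq:energy}), we obtain
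\begin{align}
\label{eq:sizes}
\sum_l\eta_l^2|\hat E_l|\le CR.
\end{align}

\emph{Step 4: the cost of describing $E_l$.} A \emph{record} at level $l$ is a list of moves and stops that ends with the $l$th stop. It determines all intermediate states, and $\hat E_l$, without reference to the target. Give a stop the weight $1/2$ and a move $(i,\varsigma)$ the weight $\kappa^2w(A_i)/(64sR)$, omitting moves of weight zero. Each atom lies in at most $16sR/\kappa^2$ of the sets $A_i$, so the weights available in any state sum to at most one. If a record is weighted by the product over its entries, the records at level $l$ thus have total weight at most one.

A \emph{message} $\omega$ is a record together with a set $E$ obtained by deleting at most $T$ rows from its $\hat E_l$. Divide the weight of each record equally among its messages, and call the result $\varpi_l(\omega)$. Then $\sum_\omega\varpi_l(\omega)\le1$, and $\varpi_l$ does not depend on the target.

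A run produces a random message $\omega_l$ with set $E_l$. We bound the logarithm of the ratio of its probability to $\varpi_l(\omega_l)$. Each stop contributes $\log2$. A move has probability at most $1/T$. Since $\kappa^2\ge1/(64s)$, (\ref{eq:gain}) shows that it contributes at most
\[
\log\frac{64s}{\epsilon^3\kappa^2w(A_i)}\le C\log(2s/\epsilon)\,\Delta/\kappa^2.
\]
By (\ref{eq:sizes}), the number of possible deletions is at most $(CR/(T\eta_l^2))^T$, which contributes $T\log(C4^l/\epsilon^3)$. Let $c_l$ be the sum of these upper bounds. A move made at level $l'$ enters $c_l$ only for $l\ge l'$, and $\sum_{l\ge l'}\eta_l^2\le C\kappa^2$ for the $\kappa$ of that move. Therefore every run satisfies
\begin{align}
\label{eq:cost}
\sum_l\eta_l^2c_l\le C\big(\Lambda_s+T\log(2/\epsilon)\big)\le C(\Lambda_s+\epsilon^2R).
\end{align}

\emph{Step 5: large amplitudes.} For a set $E$ of rows, let $Y_l(E)$ be the supremum of $|\sum_{i\in E}\sigma_i\phi_l(z_i)|$ over the targets with $E\subset I_{\cS}$, or zero if there are none. For such a target $\sum_{j\in\cS}\sum_{i\in E}a_{ij}^2\le|E|$, so
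\[
\Big|\sum_{i\in E}\sigma_iz_i\Big|\le\sqrt{|E|}\,\max_j\frac{|\sum_{i\in E}\sigma_ia_{ij}|}{(\sum_{i\in E}a_{ij}^2)^{1/2}}.
\]
The maximum is over $M$ subgaussian variables, so (\ref{eq:contraction}) gives $\E Y_l(E)\le C\eta_l\sqrt{|E|\log(2M)}$.

For a message $\omega$ with set $E$, put $V_l(\omega)=(Y_l(E)-\E Y_l(E))_+/(\eta_l^2\sqrt{|E|})$. By (\ref{eq:concentration}), $\E\exp(c_*V_l(\omega)^2)\le2$ for a universal $c_*>0$. Hence
\[
Q_l:=\log\Big(1+\sum_\omega\varpi_l(\omega)\exp\big(c_*V_l(\omega)^2\big)\Big)
\]
satisfies $\E\exp(Q_l)\le3$, and so $\|Q_l\|_{L^r}\le Cr$.

Now fix the signs and a target, and let $\E'$ denote the average over the run. Jensen's inequality gives $c_*\E'V_l(\omega_l)^2\le\E'c_l+Q_l$. For every run, (\ref{eq:sizes}) and Cauchy--Schwarz give
\begin{align*}
\Big|\sum_l\sum_{i\in I_{\cS}}\sigma_i\phi_l(z_i)\Big|&\le T+\sum_lY_l(E_l)\\
&\le T+C\sqrt{Rl_*\log(2M)}+C\Big(R\sum_l\eta_l^2V_l(\omega_l)^2\Big)^{1/2}.
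\end{align*}
Apply $\E'$ and (\ref{eq:cost}). The left side is then at most $C\epsilon R+C(R\Lambda_s+R\sum_l\eta_l^2Q_l)^{1/2}$. This bound does not depend on the target. Taking its $L^r$ norm and adding the bound of Step 1 proves the lemma.
\end{proof}

The Poisson points below the graph of $h$ play the role of an independent sample with intensity $h$. For integrable $h\ge0$ and $\tau>0$, define
\[
F_{h,v}(\bxi,y):=\min\big(\tau v(\bxi)^2/h(\bxi),\,1\big)\,\mathbf{1}\{y\le h(\bxi)\}.
\]
Let $Z(h,\fS)$ be the supremum of $|(\Pi-\nu)(F_{h,v})|$ over $v=\sum_jx_j\psi_j$ with $(\cS,x)$ a target. Let
\[
\Upsilon(h,\fS):=\max_{\cS\in\fS}\Pi\{(\bxi,y):\ y\le h(\bxi)<\tau K_{\cS}(\bxi)\}.
\]

\begin{lem}
\label{lem:poisson}
There is a universal $\epsilon_0\in(0,1/4]$ such that, for $\epsilon\le\epsilon_0$ and $r\ge1$,
\[
\|Z(h,\fS)\|_{L^r}\le C\big(\epsilon\tau+\epsilon^{-2}\|\Upsilon(h,\fS)\|_{L^r}+\epsilon^{-1}(\Lambda_s+r)\big).
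\]
\end{lem}
\begin{proof}
Let $\Pi'$ be an independent copy of $\Pi$, with corresponding variables $Z'$ and $\Upsilon'$. By Jensen's inequality, $\|Z\|_{L^r}\le\|\sup_v|(\Pi-\Pi')(F_{h,v})|\|_{L^r}$. Given $\Pi+\Pi'$, the finitely many points below $h$ carry independent uniform signs in $\Pi-\Pi'$. Apply Lemma~\ref{lem:signs} to the rows $\sqrt{\tau/h(\bxi)}\,(\psi_j(\bxi))_j$ at these points, with the least $R\ge\tau$ that satisfies its hypotheses. This $R$ is a function of $\Pi+\Pi'$. Since $\nu(F_{h,v})\le\tau$,
\[
R\le2\tau+Z+Z'+\epsilon^{-3}(\Upsilon+\Upsilon').
\]
Using $\sqrt{ab}\le\epsilon a+b/\epsilon$, we find
\[
\|Z\|_{L^r}\le C\epsilon\big(\tau+\|Z\|_{L^r}+\epsilon^{-3}\|\Upsilon\|_{L^r}\big)+C\epsilon^{-1}(\Lambda_s+r).
\]
The norm is finite because $Z\le\tau+\Pi\{y\le h\}$. For small $\epsilon_0$ it can be absorbed on the left.
\end{proof}

\subsubsection{Compression of Coherence-Optimal Densities}

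When the basis depends on the data, so do the weights in (\ref{eq:design}). We handle this by approximating every candidate density by a member of a small family. Two nonnegative numbers $a,a'$ are \emph{$\beta$-close} if $e^{-\beta}a\le a'\le e^\beta a$. Fix a basis size $n$ and put
\[
L:=\log_2(2nN).
\]
Let $\Gamma,\Theta\ge1$. A finite family $\cG$ of densities is \emph{$(\Gamma,\Theta)$-compressible} if every $g\in\cG$ can be assigned densities $g_1,g_2,\dots$, with $g_b=g$ for $b\ge L$, such that the following hold.
\begin{itemize}
\item[(C1)] If $2^b\ge L^2$, then $(g_1,\dots,g_b)$ takes at most $\exp(2^b\Theta)$ values as $g$ ranges over $\cG$.
\item[(C2)] If $b<L$, $2^b\ge C_0L^2$ and $0<\beta\le1$, then under each density $g_{b'}$, the set where $g_b$ and $g_{b+1}$ are not $\beta$-close has probability at most
\[
C_02^L\exp\big(-2^bb^2\beta^2/(C_0\Gamma L^2)\big).
\]
\end{itemize}
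Here $C_0$ is a universal constant, large enough for the next two lemmas.

\begin{lem}
\label{lem:general}
Let $1\le\Gamma\le n$. The densities $g_{\cB}$ with $\cB\subset\cD$, $|\cB|=n$ and $\max_{j\in\cB}\psi_j^2\le\Gamma g_{\cB}$ form a $(\Gamma,2\log(2M))$-compressible family.
\end{lem}
\begin{proof}
We use Maurey's empirical method. Let $g=g_{\cB}$. If $2^b\ge n$, put $g_b=g$. Otherwise, let $g_b$ be the average of $\psi_j^2$ over $2^b$ independent uniform indices $j\in\cB$. Where $g>0$, the ratios $\psi_j^2/g$ lie in $[0,\Gamma]$ and have mean one. The Chernoff bound gives $\Prob(|\log(g_b/g)|>\beta)\le2\exp(-2^b\beta^2/(12\Gamma))$ for $\beta\le1$. Integrating this tail and applying Fubini's theorem, we can fix the indices so that
\[
\int_{\{g>0\}}\exp\Big(\frac{2^b}{24\Gamma}\min\big(1,\log^2(g_b/g)\big)\Big)\,g\,df\le3.
\]
If $g_b$ and $g_{b+1}$ are not $\beta$-close, one of them is not $\beta/2$-close to $g$. Markov's inequality now gives (C2), because $g_{b'}\le\Gamma g\le2^Lg$ and $b<L$. The list $(g_1,\dots,g_b)$ is specified by fewer than $2^{b+1}$ indices, which gives (C1).
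\end{proof}

\begin{lem}
\label{lem:aniso}
Let each coordinate be uniform on $[-1,1]$ or standard Gaussian. The densities $g_{\cB_{\bm{p}}}$ with $|\cB_{\bm{p}}|=n$ form a $(1,3\log(2d))$-compressible family.
\end{lem}
\begin{proof}
Write $\cB=\cB_{\bm{p}}$ and relabel the coordinates so that $p_1\ge p_2\ge\cdots$. Every order is less than $n$, and fewer than $n$ orders are positive. Define
\[
g^{(j)}(\bxi):=\frac1n\sum_{\bm{k}\in\cB}\ \prod_{i\le\min(j,d)}\psi_{k_i}(\xi_i)^2,\qquad g_b:=g^{(2^b)}.
\]
These are strictly positive densities, and $g^{(j)}=g_{\cB}$ once $j$ reaches the number of positive orders.

\emph{Counting.} The basis contains all multi-indices of total degree at most $p_j$ in the first $j$ coordinates. Hence, when $p_j\ge1$,
\begin{align}
\label{eq:binomial}
\max\big(2^{\min(j,p_j)},\,(j/p_j)^{p_j}\big)\le\binom{j+p_j}{j}\le n<2^L.
\end{align}
Thus $p_j<L$ for $j\ge L$. The sorted vector $\bm{p}$ is determined by its entries with $j<L$ and by the multiplicities of the positive integers below $L$, so it takes at most $n^{2L}$ values. Together with the original labels of the first $2^b$ coordinates, it determines $g_1,\dots,g_b$. For $2^b\ge L^2$ we have $n^{2L}d^{2^b}\le(2d)^{3\cdot2^b}$, which proves (C1).

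\emph{A typical event.} For (C2), let $J=2^b\ge C_0L^2$ and $m=4L/b\ge4$. We may assume that more than $J$ orders are positive, since otherwise $g_b=g_{b+1}$. For $j=J/2$ we have $j/p_j\ge\sqrt j$, so (\ref{eq:binomial}) gives $p_{J/2}\le2L/(b-1)\le m$. It follows that
\begin{align}
\label{eq:degree}
\sum_{i>J/2}k_i\le m\qquad\text{for all }\bm{k}\in\cB.
\end{align}
Put $\rho=32m/J$. For large $C_0$ we have $m\le J/100$, $\rho\le1/16$ and $J\rho^2\le1$. Define
\[
\mathcal{I}=\{J/2<i\le J:\ \psi_1(\xi_i)^2\ge1/4\},\qquad\mathcal{E}=\{|\mathcal{I}|\ge J/4\}.
\]
To draw from $g_{b'}$, choose $\bm{k}$ uniformly in $\cB$ and then draw the coordinates independently, with density $\psi_{k_i}^2$ for $i\le2^{b'}$ and density one otherwise. By (\ref{eq:degree}), at least $0.49J$ coordinates in $(J/2,J]$ keep their original law. For either input law, each of these belongs to $\mathcal{I}$ with probability at least $0.6$. By Hoeffding's inequality, $\mathcal{E}$ fails with probability at most $e^{-cJ}$.

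\emph{Influence of one coordinate.} Assume $\mathcal{E}$, and let $J<j\le\min(2J,d)$. Put $W(\bm{k})=\prod_{i<j}\psi_{k_i}(\xi_i)^2$, and let $\pi_a$ be the fraction of $\sum_{\bm{k}\in\cB}W(\bm{k})$ carried by the multi-indices with $k_j=a$. Then
\[
e^{Y_j}:=\frac{g^{(j)}}{g^{(j-1)}}=\sum_{a\ge0}\pi_a\psi_a(\xi_j)^2,
\]
and the $\pi_a$ depend only on $\xi_1,\dots,\xi_{j-1}$.

If $k_j=a\ge1$, at least $J/4-m\ge J/8$ indices $i\in\mathcal{I}$ have $k_i=0$. Moving one unit of degree from $j$ to such an $i$ gives a multi-index $\bm{k}'\in\cB$, because $p_i\ge p_j$. It satisfies $W(\bm{k}')\ge W(\bm{k})/4$. By (\ref{eq:degree}), each $\bm{k}'$ arises from at most $m$ pairs $(\bm{k},i)$. Double counting gives $(J/32)\pi_a\le m\pi_{a-1}$, so $\pi_a\le\rho^a$. In particular $\pi_0\ge1-2\rho\ge e^{-4\rho}$.

For Legendre polynomials $\psi_a^2\le2a+1$, so $\sum_a\rho^a\psi_a^2\le(1+\rho)/(1-\rho)^2\le e^{5\rho}$. For Hermite polynomials, Mehler's formula gives
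\[
\sum_a\rho^a\psi_a(\xi)^2=(1-\rho^2)^{-1/2}\exp\big(\rho\xi^2/(1+\rho)\big).
\]
In both cases, therefore,
\begin{align}
\label{eq:influence}
|Y_j|\le\rho\big(5+\psi_1(\xi_j)^2\big).
\end{align}

\emph{Concentration over a block.} Let $\E_j$ integrate $\xi_j$ against its original law, so that $\E_je^{Y_j}=1$. For real $\lambda$ and $y$,
\[
e^{\lambda y}-1-\lambda(e^y-1)\le(1+|\lambda|)^2y^2e^{(1+|\lambda|)|y|}.
\]
With (\ref{eq:influence}), this gives $\E_je^{\lambda Y_j}\le\exp(C(1+|\lambda|)^2\rho^2)$ on $\mathcal{E}$ whenever $(1+|\lambda|)\rho\le1/4$.

Let $Y=\sum_jY_j=\log(g_{b+1}/g_b)$. Under $g_{b'}$, the conditional density of the coordinates in $(J,2J]$, given the first $J$, is $1$ if $b'\le b$ and $e^Y$ if $b'>b$. Integrate these coordinates in reverse order, with exponent $\lambda$ in the first case and $\lambda+1$ in the second. For $(2+|\lambda|)\rho\le1/4$ we obtain
\[
\int_{\mathcal{E}}e^{\lambda Y}g_{b'}\,df\le\exp\big(CJ(2+|\lambda|)^2\rho^2\big)\le C\exp(C\lambda^2m^2/J).
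\]
The values $\lambda=\pm c\beta J/m^2$ are admissible for small $c$. By Markov's inequality and the bound on the failure of $\mathcal{E}$, the event $|Y|>\beta$ has probability at most $C\exp(-c\beta^2J/m^2)$. As $J/m^2=2^bb^2/(16L^2)$, this proves (C2).
\end{proof}

A selection rule may arrange for a density to differ from its approximation exactly at sample points. The next lemma bounds the number of such points, uniformly over the family.

\begin{lem}
\label{lem:exceptions}
Let $\cG$ be $(\Gamma,\Theta)$-compressible, let $0<\epsilon\le1/4$, and put $H=\epsilon^{-2}\Gamma\Theta L^3$. There is a map $g\mapsto\tilde g$ from $\cG$ to a set of at most $e^{CH}$ densities such that the sets
\[
X_g:=\big\{(\bxi,y):\ g(\bxi),\tilde g(\bxi)\text{ are not $\epsilon$-close},\ \ y\le2N\max(g,\tilde g)(\bxi)\big\}
\]
satisfy $\nu(X_g)\le C$ and $\|\max_g\Pi(X_g)\|_{L^r}\le C(H+r)$ for all $r\ge1$.
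\end{lem}
\begin{proof}
Let $b_0$ be least with $2^{b_0}\ge C_1\epsilon^{-2}\Gamma L^3$, where $C_1$ is a sufficiently large multiple of $C_0^2$. Put $\tilde g=g_{b_0}$. The bound on the number of values follows from (C1). If $b_0\ge L$, then $X_g$ is empty. Otherwise, for $b_0\le b<L$, set
\[
\beta_b=\epsilon\Big(\frac{2^{(b_0-b)/4}}{14}+\frac{b^{-2/3}L^{-1/3}}{6}\Big),\qquad A_b=\frac{2^bb^2\beta_b^2}{2C_0\Gamma L^2}.
\]
Then $\sum_b\beta_b\le\epsilon$. The two terms of $\beta_b$ give, respectively,
\begin{align}
\label{eq:Ab}
A_b\ge\frac{C_1}{392C_0}L\,2^{(b-b_0)/2},\qquad A_b\ge\frac{\epsilon^22^bb^{2/3}}{72C_0\Gamma L^{8/3}}.
\end{align}
Let $U_{g,b}$ be the set of $(\bxi,y)$ such that $g_b$ and $g_{b+1}$ are not $\beta_b$-close at $\bxi$ and $y\le4N\max(g_{b+1},\tilde g)(\bxi)$. At a point of $X_g$, closeness fails for some $b$, and for the largest such $b$ we have $g\le e^\epsilon g_{b+1}$. Hence $X_g\subset\bigcup_bU_{g,b}$. By (C2), $N\le2^L$, and the first bound in (\ref{eq:Ab}),
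\[
\nu(U_{g,b})\le8C_04^Le^{-2A_b}\le e^{-A_b}.
\]
Summing over $b$ bounds $\nu(X_g)$.

The Poisson generating function now gives $\E\exp(A_b\Pi(U_{g,b}))\le e$. By (C1), for each $b$ there are at most $\exp(2^{b+1}\Theta)$ distinct sets $U_{g,b}$. Thus
\[
\big\|\max_g\Pi(U_{g,b})\big\|_{L^r}\le C(2^b\Theta+r)/A_b.
\]
By (\ref{eq:Ab}), $\sum_b1/A_b\le C$ and $\sum_b2^b\Theta/A_b\le CH$, which completes the proof.
\end{proof}

\subsubsection{Coupling}

By Proposition~\ref{prop:lower}, the correction sample need not be close to an independent one. The following weaker relation always holds: after centering, it is a constant multiple of a conditional expectation of a Poisson process. Let $\cF$ be the $\sigma$-field generated by all the $\cF_i$, and let $\theta=1-1/e$.

\begin{lem}
\label{lem:coupling}
Fix $N$. On an extension of the probability space there is a Poisson process $\Pi$ with intensity $\nu$ that has the following property. Let $h\ge0$ be nonrandom and integrable, and let $\varphi$ be nonrandom and bounded. Then, almost surely on any event of $\cF$ on which $\sum_{i\le N}q_i=h$,
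\[
\E\Big[(\Pi-\nu)\big(\varphi(\bxi)\mathbf{1}\{y\le h(\bxi)\}\big)\,\Big|\,\cF\Big]=\theta\Big(\sum_{i=1}^N\varphi(\bxi^{(i)})-\int\varphi h\,df\Big).
\]
\end{lem}
\begin{proof}
Let $h_i=\sum_{j\le i}q_j$. The strips $\Omega_i=\{h_{i-1}(\bxi)<y\le h_i(\bxi)\}$, $i\le N$, have $\nu$-measure one. Together with $\Omega_{N+1}=\{y>h_N(\bxi)\}$ they partition $\Omega\times(0,\infty)$.

We use auxiliary randomness independent of $\cF$. For $i\le N$, draw $y_i$ uniformly between $h_{i-1}(\bxi^{(i)})$ and $h_i(\bxi^{(i)})$, and draw a Poisson variable $n_i$ of mean one. If $n_i=0$, let $\Pi_i$ be empty. Otherwise, let $\Pi_i$ consist of $(\bxi^{(i)},y_i)$ and $n_i-1$ further independent points with law $\nu|_{\Omega_i}$. Let $\Pi_{N+1}$ be a fresh Poisson process on $\Omega_{N+1}$, and put $\Pi=\sum_i\Pi_i$.

Condition on $\cF_{i-1}$ and the earlier auxiliary draws. Then $\Omega_i$ is known, and for $i\le N$ the point $(\bxi^{(i)},y_i)$ has law $\nu|_{\Omega_i}$. So each $\Pi_i$ is conditionally a Poisson process on $\Omega_i$. For $G\ge0$ supported on a set of finite measure, each factor
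\[
\exp\Big(-\Pi_i(G)+\int_{\Omega_i}(1-e^{-G})\,d\nu\Big)
\]
therefore has conditional mean one. Multiplying the factors gives $\E e^{-\Pi(G)}=\exp(-\nu(1-e^{-G}))$. This is the Laplace functional of a Poisson process with intensity $\nu$.

Finally, $\Prob(n_i\ge1)=\theta$ and $\E(n_i-1)_+=1-\theta$, so
\[
\E[\Pi_i(\varphi)\mid\cF]-\int\varphi q_i\,df=\theta\Big(\varphi(\bxi^{(i)})-\int\varphi q_i\,df\Big).
\]
Sum over $i\le N$.
\end{proof}

We can now state and prove the main result.

\begin{thm}
\label{thm:main}
There is a universal constant $C$ with the following property. Fix $N\ge1$ and $t,\delta\in(0,1)$. Consider any sampling process as in Section~\ref{sec:sampling}, with aggregate density $g$. Each of the following statements holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] Let $\cG$ be a nonrandom finite set of densities. If $g\in\cG$, then $\|\bm{D}_{\cS}^T\bm{D}_{\cS}-\bm{I}\|\le t$ for every $\cS\subset\cD$ with
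\[
N\ge Ct^{-2}\mu(\cS)\big[\log(2|\cS|/t)\log(2M)+\log(|\cG|/\delta)\big].
\]
\item[(b)] Let the $d$ independent coordinates be uniform on $[-1,1]$ or standard Gaussian. If $g=g_{\cB}$ for some anisotropic order basis $\cB$, then the same bound holds for every $\cS\subset\cB$ with
\[
N\ge Ct^{-5}\mu(\cS)\big[\log^3(2N|\cB|)\log(2d)+\log(1/\delta)\big].
\]
\item[(c)] If $g=g_{\cB}$ for some $\cB\subset\cD$, then the same bound holds for every $\cS\subset\cB$ with
\[
N\ge Ct^{-5}\mu(\cS)\big[\mu_\infty\log^3(2N|\cB|)\log(2M)+\log(1/\delta)\big].
\]
\end{itemize}
The basis, its size and its coherences may all depend on the samples.
\end{thm}
\begin{proof}
Let $\epsilon=c't\le\epsilon_0$, where $c'$ is a small universal constant.

\emph{Reduction to the Poisson process.} Let $\cC$ be a nonrandom finite collection of pairs $(h,\cS)$ with $\tau K_{\cS}\le h$ everywhere. Let $Z_{\cC}$ be the supremum of $|(\Pi-\nu)(F_{h,v})|$ over these pairs and over unit vectors $v$ in the span of $\cS$. Since $v^2\le K_{\cS}$, the truncation in $F_{h,v}$ is inactive and $\nu(F_{h,v})=\tau$. Apply Lemma~\ref{lem:coupling} to the finitely many functions $\psi_j\psi_{j'}/h$ with $j,j'\in\cS$. Almost surely, every $(h,\cS)\in\cC$ with $h=Ng$ satisfies
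\[
\|\bm{D}_{\cS}^T\bm{D}_{\cS}-\bm{I}\|\le\E[Z_{\cC}\mid\cF]/(\theta\tau).
\]
Suppose that, for some $r\ge1$,
\begin{align}
\label{eq:goal}
\|Z_{\cC}\|_{L^r}\le C\epsilon\tau.
\end{align}
Conditional expectation is a contraction on $L^r$. For small $c'$, Markov's inequality then shows that (\ref{eq:stable}) holds for all these pairs, except with probability $e^{-r}$. It remains to choose $\cC$ and prove (\ref{eq:goal}). From now on $g$ denotes a generic member of a nonrandom family.

\emph{Part (a).} Fix $s\le M$, and put
\[
r=1+\log(2s^2/\delta),\qquad r'=r+\log|\cG|,\qquad\tau=\epsilon^{-2}(\Lambda_s+r').
\]
Let $\cC$ consist of the pairs $(Ng,\cS)$ with $g\in\cG$, $|\cS|\le s$ and $\tau K_{\cS}\le Ng$. For each $g$, Lemma~\ref{lem:poisson} applies with $\Upsilon=0$ and bounds the $L^{r'}$ norm by $C\epsilon\tau$. Taking the maximum over $\cG$ costs a factor $|\cG|^{1/r'}\le e$, which proves (\ref{eq:goal}). The condition in (a) implies $N\ge\tau\mu(\cS)$ for $s=|\cS|$. A union bound over $s$ finishes this part.

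\emph{Parts (b) and (c).} Fix the basis size $n$. For (c), also fix an integer $\Gamma\in[1,n]$, and let $\cG$ and $\Theta$ be as in Lemma~\ref{lem:general}. For (b), let $\Gamma=1$, let $\cG$ and $\Theta$ be as in Lemma~\ref{lem:aniso}, and let $\cD$ be the union of the anisotropic order bases of size $n$. These bases are downward closed, so each multi-index has at most $\log_2n$ nonzero entries, all less than $n$. Thus $M\le(dn)^L$. In both cases $\Lambda_n\le CH$, with $H$ as in Lemma~\ref{lem:exceptions}. Put
\[
r=1+\log(2n^3/\delta),\qquad\tau=\epsilon^{-3}(H+r),
\]
and let $\cC$ consist of the pairs $(Ng,\cS)$ with $g\in\cG$, $|\cS|\le n$ and $2\tau K_{\cS}\le Ng$.

Take such a pair and a unit vector $v$ in the span of $\cS$. Write $h=Ng$, $h_\pm=e^{\pm\epsilon}N\tilde g$, $F=F_{h,v}$ and $F_\pm=F_{h_\pm,v}$. Where $g$ and $\tilde g$ are $\epsilon$-close, we have $h_-\le h\le h_+=e^{2\epsilon}h_-$ and $\tau K_{\cS}\le h_-$, so no truncation is active. Elsewhere, all three functions are at most $\mathbf{1}_{X_g}$. Consequently
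\[
e^{-2\epsilon}F_--\mathbf{1}_{X_g}\le F\le e^{2\epsilon}F_++\mathbf{1}_{X_g},\qquad\nu(F_+)\le\tau,\qquad\nu(F_-)\ge\tau-\nu(X_g).
\]
For each value $\tilde g$, let $\fS_{\tilde g}$ be the family of sets $\cS$ that occur in $\cC$ with some $g$ mapped to $\tilde g$. This family is nonrandom. The preceding display gives
\begin{align}
\label{eq:sandwich}
Z_{\cC}\le C\epsilon\tau+2\max_{\tilde g,\pm}Z(h_\pm,\fS_{\tilde g})+\max_g(\Pi+\nu)(X_g).
\end{align}
We have also shown that $\Upsilon(h_\pm,\fS_{\tilde g})\le\max_g\Pi(X_g)$. With $r'=r+H$, Lemmas~\ref{lem:poisson} and~\ref{lem:exceptions} therefore yield
\[
\|Z(h_\pm,\fS_{\tilde g})\|_{L^{r'}}\le C\big(\epsilon\tau+\epsilon^{-2}(H+r)\big)\le C\epsilon\tau.
\]
The first maximum in (\ref{eq:sandwich}) has at most $2e^{CH}$ terms, so it costs a constant factor in $L^{r'}$. The last term has $L^r$ norm at most $C(H+r)\le C\epsilon\tau$. This proves (\ref{eq:goal}).

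The conditions in (b) and (c) imply $N\ge2\tau\mu(\cS)$ for $n=|\cB|$, with $\Gamma=\lceil\mu_\infty\rceil\le n$ in case (c). A union bound over $n$ and $\Gamma$ completes the proof.
\end{proof}

\begin{remark}
\label{rem:all}
Replacing $\delta$ by $\delta/(2N^2)$ and summing over $N$ makes the theorem hold at all iterations at once, also when the sizes $N_k$ are random. In (b) and (c) this changes only the constant $C$.
\end{remark}

\begin{remark}
For a prescribed basis, take $\cD=\cB$ and $\cG=\{g_{\cB}\}$ in (a). This replaces $\log^3(s)$ in \cite[Theorem 2]{HD} by $\log(2s)$, and places the supremum over supports inside the probability, as a restricted isometry property requires.

For a single prescribed support, a standard tool saves one more logarithm. By the matrix Freedman inequality~\cite{Tropp}, a symmetric $s\times s$ matrix martingale $Y$ that starts at zero, with increments of norm at most $a$ and predictable quadratic variation $W$, satisfies $\Prob(\|Y_N\|\ge t,\ \|W_N\|\le a)\le2s\exp(-3t^2/(8a))$ for $t\le1$. When $g$ is prescribed, this applies to the centered Gram matrix with $a=\mu(\cS)/N$. The non-sparse and non-uniform bounds of \cite[Theorem 2]{HD} thus also need no coupling for prescribed bases.
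\end{remark}

\subsection{Sparse Recovery}
\label{subsec:sparse}

We state the recovery results in the setting of part (b). Parts (a) and (c) give the same conclusions under their own sample conditions. At iteration $k$, let $\bm{D}_k$ be the design matrix of $\cB_k$, and let $\bm{y}_k$ have entries $u(\bxi^{(i)})/\sqrt{N_kg_{\cB_k}(\bxi^{(i)})}$. Let $\tilde u_k$ be the orthogonal projection of $u$ onto the span of $\cB_k$. Write $\tilde{\bm{c}}_k$ for its coefficients and $\tilde{\bm{c}}_k^{(s)}$ for their best $s$-term approximation. Put
\[
\ell_k:=\log^3(2N_k|\cB_k|)\log(2d)+\log(1/\delta).
\]

\begin{cor}{\bf Uniform Sparse Recovery:}
With probability at least $1-\delta$, the following holds for every $k$ and $s$ with $N_k\ge C\mu_2(2s)\ell_k$, every $u\in L^2(f)$, and every $\eta\ge\|\bm{y}_k-\bm{D}_k\tilde{\bm{c}}_k\|_2$. If the coefficients of $\hat u_k$ minimize $\|\bm{c}\|_1$ subject to $\|\bm{y}_k-\bm{D}_k\bm{c}\|_2\le\eta$, then
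\[
\|u-\hat u_k\|_{L^2(f)}\le\|u-\tilde u_k\|_{L^2(f)}+C\Big(\frac{\|\tilde{\bm{c}}_k-\tilde{\bm{c}}_k^{(s)}\|_1}{\sqrt s}+\eta\Big).
\]
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}(b) and Remark~\ref{rem:all}, the restricted isometry constant of $\bm{D}_k$ of order $2s$ is at most $1/2$. By~\cite[Theorem 6.12]{FR}, when this constant is below $4/\sqrt{41}$, a minimizer lies within Euclidean distance $C'(\|\bm{c}-\bm{c}^{(s)}\|_1/\sqrt s+\eta)$ of every feasible $\bm{c}$, where $C'$ depends only on the bound for the isometry constant. Take $\bm{c}=\tilde{\bm{c}}_k$ and use orthonormality.
\end{proof}

\subsection{Non-Sparse Recovery}
\label{subsec:nonsparse}

\begin{cor}{\bf Non-Sparse Recovery:}
With probability at least $1-\delta$, the following holds at every iteration with $N_k\ge C|\cB_k|\ell_k$. The matrix $\bm{D}_k^T\bm{D}_k$ has condition number at most $3$. For every $u\in L^2(f)$, the surrogate $\hat u_k$ whose coefficients minimize $\|\bm{y}_k-\bm{D}_k\bm{c}\|_2$ satisfies
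\[
\|u-\hat u_k\|_{L^2(f)}\le(1+\sqrt2)\inf_{v\in\operatorname{span}\cB_k}\ \sup_{\bxi\in\Omega}\frac{|u(\bxi)-v(\bxi)|}{\sqrt{g_{\cB_k}(\bxi)}}.
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main}(b) and Remark~\ref{rem:all} with $t=1/2$ and $\mu(\cB_k)=|\cB_k|$. The rest is the standard argument of~\cite{CM}. For a given $v$, let $a$ be the supremum on the right. Both the $L^2(f)$ norm and the weighted empirical norm of $u-v$ are at most $a$. The function $\hat u_k-v$ is the empirical orthogonal projection of $u-v$, so its empirical norm is at most $a$. By (\ref{eq:stable}), its $L^2(f)$ norm is at most $\sqrt2\,a$.
\end{proof}

\section{Conclusions}

For the Legendre and Hermite anisotropic order bases of BASE-PC, correction sampling is stable with a number of samples that is linear in the coherence up to logarithms, whatever rule selects the bases. The dependence on dimension is logarithmic and cannot be removed. The structure of these bases matters, since for unstructured bases the same sampler can require quadratically many samples. For a prescribed density, the coherence of each support controls stability on all supports at once, with two logarithmic factors.

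We do not claim that the powers $t^{-5}$ and $\log^3$ in parts (b) and (c) are optimal, and we do not know whether (b) extends to all downward closed bases. The recovery bounds measure the truncation error on the samples or in a weighted supremum norm. A bound by the best $L^2$ error alone, for a basis selected from the same data, is not proved here.

\end{document}
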